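# High Dimensional Classification under Arbitrary Convex Regularization: the Square Loss Remains Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two Gaussian classes with a common covariance, Mai and Liao showed that the square loss is the best smooth convex loss when the penalty is ridge or absent. They asked whether this is peculiar to ridge. This article shows that it holds for every convex penalty minimized at the origin. From any solution of a penalized convex empirical risk minimization, we construct a least squares classifier with the same penalty whose test error is no larger, up to an explicit remainder. For instance, $\ell_1$-penalized logistic regression is dominated by the square-root Lasso at a penalty level read off the logistic residuals. The bound is non-asymptotic and uniform along the regularization path. It allows non-smooth losses, any covariance matrix and $p\gg n$, and it extends to the whole ROC curve for unbalanced classes. A counterexample shows that the conclusion can fail if the loss is non-convex, or if half of the samples are discarded.

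## 1 Introduction

Suppose that $n$ labelled vectors $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ are available, and that a new vector $x$ is to be classified by the sign of $\beta^\top x$. The usual way to choose $\beta$ is to minimize an average loss plus a penalty. The penalty expresses prior knowledge, such as sparsity, group structure or low rank. The loss is a convex substitute for the 0–1 loss. When $p$ is not small compared with $n$, different losses give different errors, and one would like to know which loss goes with a given penalty.

For Gaussian classes with a common covariance, Mai and Liao (2019) found that the square loss is optimal at every ratio $n/p$, both with a tuned ridge penalty and, when $n>p$, with no penalty. In particular, it is at least as good as the maximum likelihood (logistic) loss. Their proof uses the fact that a ridge solution is asymptotically an affine function of a Gaussian vector, so that losses can be compared at equal bias. For the Lasso this is no longer true: the noise created by the loss also changes which features are selected. They left open whether the optimality of the square loss survives other forms of regularization. We answer this question.

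### 1.1 Related works

Without a penalty and with identity covariance, the optimality of the square loss was also proved by Taheri et al. (2020). Mignacco et al. (2020) compared ridge-penalized losses on isotropic mixtures. Mai and Liao (2024) showed that optimality can be lost on non-Gaussian mixtures. In regression, optimal losses were studied by Bean et al. (2013) and by Advani and Ganguli (2016).

For general convex penalties, Loureiro et al. (2021) described the limiting error on Gaussian mixtures by fixed point equations. See also Huang and Zeng (2024) for the $\ell_1$ penalty and Zhang et al. (2026) for non-Gaussian features. Such equations evaluate a given loss and penalty. To our knowledge, no result ranks all convex losses for the classification error under a general penalty, or even under the $\ell_1$ penalty with a general covariance.

We borrow several ideas. Mai and Liao observed that, without a penalty, least squares maximizes the correlation between its residual vector and the all-ones vector. Inequality (6) below generalizes this. Our probabilistic tool is the comparison inequality of Gordon (1988), which Miolane and Montanari (2021) applied uniformly along the Lasso path. Gaussian distances to convex sets describe the square-root Lasso (Belloni et al., 2011) in the regression analysis of Oymak et al. (2013).

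### 1.2 Our contribution

- We show that, for any convex loss and penalty, the signal-to-noise ratio of the classifier is an approximate slope of an explicit convex function (Theorem 1).
- We prove that an explicit least squares classifier is at least as accurate, up to a remainder of order $(\log(n+p)/n)^{1/4}/v$ (Theorem 2). Here $v$ is the observed relative dispersion of the residuals.
- When $p=O(n)$, we prove that $v$ is bounded below for every fixed non-affine loss and every solution of non-vanishing norm. The square loss is therefore asymptotically optimal for every convex penalty (Corollary 3).
- We show that neither convexity of the loss nor equal treatment of the samples can be dropped (Theorem 3).
- For unbalanced classes with an intercept, we prove that unweighted least squares dominates the ROC curve of cost-sensitive convex losses (Theorem 4).

Section 2 sets up the problem and Section 3 characterizes the solutions. Section 4 contains the optimality results and Section 5 treats unbalanced classes. The longer proofs are in the appendices.

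## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, $h_{\mathcal P}$ for the support function of a set $\mathcal P$, $R^*$ for the convex conjugate of $R$, and $Q$ for the standard Gaussian tail function. The letter $K$ denotes an absolute constant that may change from line to line.

The samples are independent, with $x_i\mid y_i\sim\mathcal N(y_i\mu,C)$ and $C$ positive definite. The test error of $\beta$ is
$$
{\rm Err}(\beta)=Q(a(\beta)),\qquad a(\beta)=\frac{\mu^\top\beta}{\sqrt{\beta^\top C\beta}},\qquad a(0)=0 .
$$
Set
$$
\rho=\max\{1,\sqrt{\mu^\top C^{-1}\mu}\},\qquad \delta=\sqrt{\log(n+p)/n}.
$$
Then $|a(\beta)|\le\rho$ for all $\beta$.

**Assumption 1 (Dimensions).** $n\ge3$, $\log(n+p)\le n/2$ and $\rho\le\sqrt n$.

Nothing is assumed about the spectrum of $C$. Let $Z\in\mathbb R^{n\times p}$ have rows $z_i^\top=y_ix_i^\top$. For $\lambda>0$ we study
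$$
\hat\beta\in\arg\min_\beta\ \frac1n\sum_{i=1}^n\ell(z_i^\top\beta)+\lambda R(\beta).\tag{1}
$$

**Assumption 2 (Loss).** $\ell:\mathbb R\to(-\infty,\infty]$ is closed and convex, and $\ell(t_0)<\ell(0)$ for some $t_0>0$.

**Assumption 3 (Penalty).** $R:\mathbb R^p\to[0,\infty]$ is closed and convex, and $R(0)=0$.

Both functions are deterministic and may depend on $n$, $\mu$ and $C$. The logistic, exponential and hinge losses are allowed. So is the hard margin loss, equal to $0$ on $[1,\infty)$ and $+\infty$ elsewhere. The penalty may be any norm, an elastic net, a convex constraint, or zero.

### Residuals

A *residual vector* of $\hat\beta$ is a vector $c\in\mathbb R^n$ such that
$$
-c_i\in\partial\ell(z_i^\top\hat\beta),\qquad \xi:=\frac{Z^\top c}{n\lambda}\in\partial R(\hat\beta).
$$
If $\ell$ is finite, every minimizer has one. For the hard margin loss it is the vector of Lagrange multipliers. For $c\neq0$, define
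$$
\theta=\frac{\lambda\sqrt n}{\|c\|},\qquad s=\frac{\mathbf 1^\top c}{\sqrt n\,\|c\|},\qquad v=\sqrt{1-s^2},\qquad q=R^*(\xi)=\xi^\top\hat\beta-R(\hat\beta)\ge0. \tag{2}
$$
All four are computed from the training set. The number $v$ is the standard deviation of the $c_i$ divided by their root mean square.

We call $(\lambda,\hat\beta,c)$ a *regular solution* if $c\ne0$ and both $\theta$ and $(\hat\beta^\top C\hat\beta)^{1/2}$ lie in $[e^{-n},e^n]$. The first condition excludes ill-posed cases such as unpenalized interpolation. The second only limits the number of scales in a union bound.

We always have $s\ge0$. Indeed, let $\bar m$ be the average of the margins $z_i^\top\hat\beta$ and $\bar c$ that of the $c_i$. Averaging the subgradient inequalities, and using Jensen's inequality and $\xi^\top\hat\beta\ge0$, gives $\ell(t)\ge\ell(\bar m)-\bar c\,t$ for all $t$. At $t=\bar m$ this gives $\bar c\,\bar m\ge0$. If $\bar c<0$, then $\bar m\le 0$ and $\ell(t_0)>\ell(\bar m)\ge\ell(0)$, a contradiction.

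### The matched least squares classifier

Given a regular solution, define
$$
F(\beta)=\frac{\|\mathbf 1-Z\beta\|}{\sqrt n}+\theta\bar R(\beta),\qquad \bar R(\beta)=\inf_{b>0}\frac{R(b\beta)+q}{b}.\tag{3}
$$
The function $\bar R$ is convex and positively homogeneous. A *matched least squares classifier* is any $\tilde\beta$ with $F(\tilde\beta)\le\min\{1,\ \inf F+1/n\}$. Since $F(0)=1$, one always exists, and every minimizer of $F$ qualifies.

If $R$ is positively homogeneous, then $q=0$ and $\bar R=R$. For $R=\|\cdot\|_1$, minimizing $F$ is the square-root Lasso at level $\theta$. In general, the infimum in (3) selects the target $b$ in
$$
\beta_{\rm LS}(b,\theta)\in\arg\min_\beta\ \frac{\|b\mathbf 1-Z\beta\|}{\sqrt n}+\theta R(\beta).\tag{4}
$$
A solution of (4) with non-zero residual solves (1) with the square loss $\ell(t)=(t-b)^2/2$, for a suitable $\lambda$. A solution with zero residual is an interpolator of minimal penalty, the endpoint of the same path.

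## 3 Statistical Characterization

To a regular solution we attach the closed convex set
$$
\mathcal P=\{\theta C^{-1/2}\xi' : R^*(\xi')\le q\}\ni0
$$
and the function
$$
D(t,\tau)=\Big(\mathbb E_g\,{\rm dist}^2\big(tC^{-1/2}\mu+\tau g/\sqrt n,\ \mathcal P\big)\Big)^{1/2},\qquad g\sim\mathcal N(0,I_p).
$$
This function is convex, being the $L^2$ norm of non-negative convex functions. Its first argument is a signal level and its second a noise level.

### 3.1 Characterization of an arbitrary convex classifier

**Theorem 1 (The signal-to-noise ratio is a slope).** Let Assumptions 1–3 hold. There is an event $\mathcal E$ of probability at least $1-(n+p)^{-2}$ on which every regular solution satisfies $D(s,1)\le v+K\delta$ and
$$
D\big(t,\sqrt{s^2+\kappa^2v^2}\big)\ \ge\ \kappa D(s,1)+a(\hat\beta)(t-s)-K\delta\tag{5}
$$
for all $|t|\le2$ and $\kappa\in[0,1]$.

The proof is in Appendix A. At $\kappa=1$, inequality (5) says that $a(\hat\beta)$ is almost a subgradient of $D(\cdot,1)$ at $s$. Approximate subgradients are close to the derivative.

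**Lemma 1.** Suppose that $0<D_0:=D(s,1)\le K$ and that $D(t,1)\ge D_0+\alpha(t-s)-K\delta$ for $|t|\le2$. Then $|\alpha-\partial_tD(s,1)|\le K\rho\sqrt{\delta/D_0}$.

*Proof.* The squared distance to a convex set has a 2-Lipschitz gradient. Together with $\sqrt x\le D_0+(x-D_0^2)/(2D_0)$, this gives
$$
D(s+h,1)\le D_0+h\,\partial_tD(s,1)+\frac{\rho^2h^2}{2D_0}.
$$
Compare with the hypothesis at $h=\pm\sqrt{\delta\min\{D_0,1\}}/\rho$. ∎

**Corollary 1 (Classification error).** On $\mathcal E$, every regular solution with $D(s,1)>0$ satisfies
$$
\big|{\rm Err}(\hat\beta)-Q(\partial_tD(s,1))\big|\le K\rho\sqrt{\delta/D(s,1)} .
$$

For $R=0$ we have $\mathcal P=\{0\}$ and $D(t,1)^2=t^2\mu^\top C^{-1}\mu+p/n$. Corollary 1 then returns the unregularized error formula of Mai and Liao.

### 3.2 Characterization of the matched classifier

Let $\tilde c$ maximize $\mathbf 1^\top c'$ over the compact set
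$$
\big\{c':\ \|c'\|\le\|c\|,\ \ R^*\big(Z^\top c'/(n\lambda)\big)\le q\big\}.
$$
Put $\tilde s=\mathbf 1^\top\tilde c/(\sqrt n\|c\|)$ and $\tilde\tau=\|\tilde c\|/\|c\|$.

This problem is the dual of (3). Indeed, write the norm in (3) as a maximum over the unit ball and apply the minimax theorem. Since $\xi'^\top\beta\le\bar R(\beta)$ holds for all $\beta$ exactly when $R^*(\xi')\le q$, we obtain $\inf F=\tilde s$. The vector $c$ is itself feasible, so
$$
0\le s\le\tilde s\le\tilde\tau\le1.\tag{6}
$$

**Proposition 1 (The matched classifier).** On $\mathcal E$, for every regular solution and every matched $\tilde\beta$,
$$
D(\tilde s,\tilde\tau)\le\sqrt{\tilde\tau^2-\tilde s^2}+K\delta,\tag{7}
$$
$$
D(t,1)\ge\sqrt{1-\tilde s^2}+a(\tilde\beta)(t-\tilde s)-K\delta\qquad(|t|\le2).\tag{8}
$$

This is also proved in Appendix A.

## 4 Optimality Results

### 4.1 Comparison with least squares

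The mechanism is easiest to see when $\tilde\tau=1$. Then $a(\hat\beta)$ and $a(\tilde\beta)$ are slopes of the same convex function, at the points $s\le\tilde s$, so the second is at least as large. The case $\tilde\tau<1$ can occur when least squares interpolates the labels, and it requires (5) with $\kappa<1$. The following argument covers both cases.

Work on $\mathcal E$, assume $v>0$, and write
$$
a=a(\hat\beta),\quad\tilde a=a(\tilde\beta),\quad\Delta=\tilde s-s,\quad\tilde v=\sqrt{1-\tilde s^2},\quad D_0=D(s,1).
$$
By (6), there is $\kappa\in[0,1]$ with $\kappa v=\sqrt{\tilde\tau^2-s^2}$. Combining (5) at $t=\tilde s$ with (7) gives
$$
\kappa D_0+a\Delta\le\sqrt{\tilde\tau^2-\tilde s^2}+K\delta .
$$
The function $x\mapsto\sqrt{1-x}-\sqrt{\tilde\tau^2-x}$ is non-decreasing on $[0,\tilde\tau^2]$. Since $D_0\le v+K\delta$ and $s^2\le\tilde s^2$,
$$
(1-\kappa)D_0\le\sqrt{1-s^2}-\sqrt{\tilde\tau^2-s^2}+K\delta\le\tilde v-\sqrt{\tilde\tau^2-\tilde s^2}+K\delta .
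$$
Adding the two displays yields $D_0+a\Delta\le\tilde v+K\delta$. Inserting this in (8), we find
$$
D(t,1)\ge D_0+(a-\tilde a)\Delta+\tilde a(t-s)-K\delta\qquad(|t|\le2).\tag{9}
$$

We claim that $a-\tilde a\le K\rho\sqrt\delta/v$. We may assume $a>\tilde a$. Because $a-\tilde a\le2\rho$, we may also assume that $\sqrt\delta/v$ is below a small absolute constant. There are two cases.

*Case $\Delta\ge v^2/(8\rho)$.* Inequality (9) at $t=s$ gives $(a-\tilde a)\Delta\le K\delta$. Thus $a-\tilde a\le K\rho\delta/v^2\le K\rho\sqrt\delta/v$.

*Case $\Delta<v^2/(8\rho)$.* Now $\tilde v^2\ge v^2-2\Delta\ge3v^2/4$. By (8) at $t=s$, we get $D_0\ge\tilde v-\rho\Delta-K\delta\ge v/2$. Lemma 1 applies to $\alpha=a$ by (5), and to $\alpha=\tilde a$ by (9). Hence $a-\tilde a\le K\rho\sqrt{\delta/v}\le K\rho\sqrt\delta/v$.

Since $Q$ is decreasing and Lipschitz, we have proved the main result.

**Theorem 2 (Optimality of the square loss for every convex penalty).** Let Assumptions 1–3 hold. With probability at least $1-(n+p)^{-2}$, simultaneously for all $\lambda>0$, all regular solutions of (1) and all matched least squares classifiers $\tilde\beta$,
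$$
{\rm Err}(\tilde\beta)\ \le\ {\rm Err}(\hat\beta)+\frac{K\rho}{v}\left(\frac{\log(n+p)}{n}\right)^{1/4}.
$$
The constant $K$ does not depend on $n$, $p$, $\mu$, $C$, $\ell$ or $R$.

The result can be restated in terms of the ordinary least squares family (4).

**Corollary 2 (Tuned least squares).** Suppose also that (4) has a solution for all $b,\theta>0$, as it does when $R$ is coercive or polyhedral. For any selection of solutions, let
$$
{\rm Err}^*_{\rm LS}=\min\Big\{\tfrac12,\ \inf_{b,\theta>0}{\rm Err}(\beta_{\rm LS}(b,\theta))\Big\}.
$$
On $\mathcal E$, every regular solution satisfies ${\rm Err}^*_{\rm LS}\le{\rm Err}(\hat\beta)+K\rho\sqrt\delta/v$.

*Proof.* If $\tilde s=1$, then $\tilde\beta=0$ is matched and has error $1/2$. Otherwise, let $V(b)$ be the minimum in (4) at the value of $\theta$ given by (2). Then $F(\beta_{\rm LS}(b,\theta)/b)\le(V(b)+\theta q)/b$. The infimum of the right side over $b$ is $\inf F=\tilde s<1$. So $\beta_{\rm LS}(b,\theta)/b$ is matched for some $b$. ∎

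### 4.2 The proportional regime

Theorem 2 is uninformative when $v\lesssim\sqrt\delta$, that is, when the residuals are nearly equal. One can check on the data whether this happens. For example, by the Cauchy–Schwarz inequality, a support vector machine has $v^2$ at least equal to its fraction of non-support vectors. In the regime of Mai and Liao, a small $v$ is only possible if the solution shrinks to zero.

**Proposition 2 (The residuals are dispersed).** Fix $B\ge1$ and a loss satisfying Assumption 2 that is not an affine function on $\mathbb R$. There is $v_0=v_0(\ell,B)>0$ with the following property. Let $n\to\infty$ with $p\le Bn$, $\rho\le B$, and any penalties satisfying Assumption 3. With probability tending to one, every regular solution with $(\hat\beta^\top C\hat\beta)^{1/2}\ge1/B$ has $v\ge v_0$.

The proof is in Appendix B. Combining it with Corollary 2 answers the question of Mai and Liao.

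**Corollary 3 (Asymptotic optimality).** Under the conditions of Proposition 2 and Corollary 2, with probability tending to one,
$$
{\rm Err}^*_{\rm LS}\le\inf{\rm Err}(\hat\beta)+O\big((\log n/n)^{1/4}\big),
$$
where the infimum is over all $\lambda>0$ and all regular solutions with $(\hat\beta^\top C\hat\beta)^{1/2}\ge1/B$.

### 4.3 Limits of the optimality

Least squares depends on the data through a sufficient statistic, so one might expect it to dominate any procedure that uses the same penalty. This is false.

**Theorem 3 (Failure for subsampled and non-convex losses).** There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\varepsilon>0$ there is a sequence of models with $C=I_p$, with $p/n$ and $\|\mu\|$ constant, and with a group Lasso norm $R$, such that with probability tending to one:

1. every solution of (4), for all $b,\theta>0$, has error at least $\varepsilon_0$;
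2. the hard margin classifier with penalty $R$, trained on only the first $\lfloor n/2\rfloor$ samples, has error at most $\varepsilon$;
3. every minimizer of the margin 0–1 loss $\#\{i:z_i^\top\beta<1\}$ over $\{R\le1/2\}$, with ties broken by smallest $R$, has error at most $\varepsilon$.

In this example, proved in Appendix C, extra noise makes the penalty select a better group of features. Theorem 2 shows that a convex loss applied equally to all samples cannot exploit this effect.

## 5 Extension to Unbalanced Classes

Condition on the labels, with class proportions $\pi_+,\pi_->0$, and let $x_i\sim\mathcal N(\nu+y_i\mu,C)$ for an arbitrary $\nu$. Consider
$$
\min_{\beta,\beta_0}\ \frac1n\sum_{i=1}^n\ell_{y_i}\big(y_i(x_i^\top\beta+\beta_0)\big)+\lambda R(\beta),\tag{10}
$$
where $\ell_+$ and $\ell_-$ are closed, convex and non-increasing. This includes class weights and class-dependent margins.

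Residuals now satisfy $-c_i\in\partial\ell_{y_i}\big(y_i(x_i^\top\hat\beta+\hat\beta_0)\big)$, $\sum_iy_ic_i=0$ and $\xi\in\partial R(\hat\beta)$. Keep the definitions of $\theta$, $q$, $\bar R$ and regular solutions, and set
$$
s=\frac{\mathbf 1^\top c}{2\sqrt{n\pi_+\pi_-}\,\|c\|},\qquad v=\sqrt{1-s^2}.
$$
At false positive rate $\alpha$, the score $\beta^\top x$ has true positive rate ${\rm ROC}_\beta(\alpha)=Q(Q^{-1}(\alpha)-2a(\beta))$.

**Theorem 4 (Domination of the ROC curve).** Let Assumptions 1 and 3 hold. With probability at least $1-(n+p)^{-2}$, for every regular solution of (10) and every minimizer $(\tilde\beta,\tilde\beta_0)$ of
$$
\Big(\frac1n\sum_{i=1}^n(y_i-x_i^\top\beta-\beta_0)^2\Big)^{1/2}+\theta\bar R(\beta),
$$
we have, for all $\alpha\in(0,1)$,
$$
{\rm ROC}_{\tilde\beta}(\alpha)\ge{\rm ROC}_{\hat\beta}(\alpha)-\frac{K\rho\sqrt\delta}{v\sqrt{\pi_+\pi_-}} .
$$

The proof is in Appendix D. Up to the remainder, whatever a cost-sensitive convex loss achieves in this model can be achieved by moving the threshold of an unweighted least squares classifier.

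## 6 Conclusion

For two Gaussian classes with a common covariance, the choice of the convex loss separates from the choice of the convex penalty. The penalty may be chosen to suit the structure of the signal, and the tuned square loss is then optimal, up to the remainder in Theorem 2. The reason is that least squares maximizes the effective signal level $s$, and the signal-to-noise ratio is the slope of a convex function of $s$.

We have not optimized the exponent $1/4$, and the bound leaves open the case of almost constant residuals. Non-convex penalties, unequal covariances and more than two classes remain to be studied.

## References

- M. Advani and S. Ganguli (2016). Statistical mechanics of optimal convex inference in high dimensions. *Physical Review X*.
- D. Bean, P. Bickel, N. El Karoui and B. Yu (2013). Optimal M-estimation in high-dimensional regression. *PNAS*.
- A. Belloni, V. Chernozhukov and L. Wang (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*.
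- Y. Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*.
- H. Huang and P. Zeng (2024). Statistical inference in classification of high-dimensional Gaussian mixture. arXiv:2410.19950.
- B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala and L. Zdeborová (2021). Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. arXiv:2106.03791.
- X. Mai and Z. Liao (2019). High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742.
- X. Mai and Z. Liao (2024). The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.
- F. Mignacco, F. Krzakala, Y. M. Lu and L. Zdeborová (2020). The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544.
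- L. Miolane and A. Montanari (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*.
- S. Oymak, C. Thrampoulidis and B. Hassibi (2013). The squared-error of generalized LASSO: a precise analysis. *Allerton Conference*.
- H. Taheri, R. Pedarsani and C. Thrampoulidis (2020). Optimality of least-squares for classification in Gaussian-mixture models. *ISIT*.
- C. Thrampoulidis, S. Oymak and B. Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- T. Zhang, C. Louart, M. Tiomoko and Z. Liao (2026). An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

## Appendix A. Proof of Theorem 1 and Proposition 1

**Main idea and key steps.** We place the direction of the solution, and the direction of its residual vector, in deterministic subsets of the unit spheres. Gordon's inequality, applied to the data matrix and to its transpose, relates the Gaussian widths of these two subsets to $D$. The subsets come from polynomially many nested families, which gives uniformity over all solutions.

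**Detailed arguments.**

### A.1 Normal form

Replace $\beta$ by $C^{1/2}\beta$ and transform $\mu$ and $R$ accordingly, so that $C=I_p$. Rescale $c$ to unit norm. Put $N=n$, $M=n+p$, $\delta=\sqrt{\log M/N}$, $e=\mathbf 1/\sqrt N$ and
$$
A=Z/\sqrt N=e\mu^\top+G/\sqrt N,
$$
where $G$ has independent standard Gaussian entries. Let $\mathcal P_q=\{R^*\le q\}$ and $\mathcal L_r=\{z:\frac1N\sum_i\ell(\sqrt Nz_i)\le r\}$.

A *chain* is a family of sets totally ordered by inclusion. We use only the following facts about the loss and the solution.

- **(F1)** $(\mathcal P_q)_{q\ge0}$ is a deterministic chain of closed convex sets containing $0$. $(\mathcal L_r)$ is a deterministic chain of convex sets, each mapped into itself by $ee^\top$.
- **(F2)** $A^\top c\in\mathcal P=\theta\mathcal P_q$ and $h_{\mathcal P}(\hat\beta)=c^\top A\hat\beta$.
- **(F3)** For some $r$, we have $A\hat\beta\in\mathcal L_r$ and $c^\top z\ge c^\top A\hat\beta$ for all $z\in\mathcal L_r$.
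- **(F4)** $s=e^\top c\ge0$, both $\theta$ and $\sigma=\|\hat\beta\|$ lie in $[e^{-2N},e^{2N}]$, $\max\{1,\|\mu\|\}\le\rho\le2\sqrt N$, and $\log M\le N$.

The stability in (F1) is Jensen's inequality. Fact (F2) follows from $\xi'^\top\hat\beta\le R(\hat\beta)+q=\xi^\top\hat\beta$ for $\xi'\in\mathcal P_q$. Fact (F3) is the subgradient inequality, with $r$ the training loss.

In these coordinates $F(\beta)=\|e-A\beta\|+\theta\bar R(\beta)$, and $\theta\bar R\ge h_{\mathcal P}$.

### A.2 A uniform form of Gordon's inequality

Below, $g$ and $h$ denote independent standard Gaussian vectors, and $\mathbb E$ integrates over them only. For a non-empty subset $\mathcal T$ of a unit sphere, let $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}h^\top x/\sqrt N\ge0$.

We use the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015). For compact sets $\mathcal T,\mathcal U$, a continuous function $\psi$ and any real $t$,
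$$
\mathbb P\Big(\min_{x\in\mathcal T}\max_{y\in\mathcal U}\ y^\top Gx+\psi(x,y)<t\Big)\le2\,\mathbb P\Big(\min_{x\in\mathcal T}\max_{y\in\mathcal U}\ \|x\|g^\top y+\|y\|h^\top x+\psi(x,y)\le t\Big).
$$

**Lemma 2.** Let $G$ be an $l\times k$ standard Gaussian matrix with $k,l\le M$. Fix a chain of non-empty subsets $\mathcal T$ of the unit sphere of $\mathbb R^k$, and a chain of non-empty convex sets $\mathcal K\subset\mathbb R^l$. With probability at least $1-M^{-200}$, the following holds for all their members. If ${\rm dist}(Gx/\sqrt N,\mathcal K)\le\delta$ for some $x\in\mathcal T$, then
$$
d(\mathcal K):=\mathbb E\,{\rm dist}(g/\sqrt N,\mathcal K)\le w(\mathcal T)+45\delta .
$$

*Proof.* First take a single pair of compact sets. Write ${\rm dist}(z,\mathcal K)=\max_{\|y\|\le1}\{y^\top z-h_{\mathcal K}(y)\}$. After division by $\sqrt N$, the auxiliary min-max is at least
$$
{\rm dist}(g/\sqrt N,\mathcal K)-\Big(\sup_{x\in\mathcal T}(-h^\top x)/\sqrt N\Big)_+ .
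$$
The distance and the supremum are $N^{-1/2}$-Lipschitz in $g$ and $h$. Gaussian concentration therefore gives
$$
\mathbb P\Big(\inf_{x\in\mathcal T}{\rm dist}(Gx/\sqrt N,\mathcal K)<d(\mathcal K)-w(\mathcal T)-42\delta\Big)\le4M^{-220}.
$$
This extends to general sets by taking closures and intersecting $\mathcal K$ with growing balls.

Now fix an integer $j$ with $0\le j\le\sqrt M+1$. Consider the events $\{\inf_{x\in\mathcal T}{\rm dist}(Gx/\sqrt N,\mathcal K)<2\delta\}$ over all members with $w(\mathcal T)\le j\delta$ and $d(\mathcal K)\ge(j+44)\delta$. Each has probability at most $4M^{-220}$. They are open sets of matrices, and any two are contained in a third. Every compact subset of their union thus lies in one of them, so the union obeys the same bound.

Outside these unions, the choice $j=\lceil w(\mathcal T)/\delta\rceil$ gives the claim. ∎

Set $\epsilon=M^{-10}$. We round scales to the powers of $1+\epsilon$ in $[e^{-4N},e^{4N}]$, and other numbers to the multiples of $\epsilon$ in $[-2M^4,2M^4]$. Each grid has at most $M^{16}$ points. Every pair of chains used below is specified by at most five grid values.

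Let $\mathcal E$ be the event that Lemma 2 holds for all these pairs and that $\|A\|\le M^4$. A union bound, and Markov's inequality for the squared Frobenius norm of $G$, give $\mathbb P(\mathcal E)\ge1-M^{-2}$. We work on $\mathcal E$ from now on.

### A.3 Primal slices

Let $u$ be a unit vector with $f:=h_{\mathcal P}(u)\le\|A\|$, and let $a=\mu^\top u$. Note that $f\ge0$. Choose grid values $a_0$, $\theta^+$ and $f^+$ with
$$
|a_0-a|\le\epsilon,\qquad\theta\le\theta^+\le(1+\epsilon)\theta,\qquad0\le f^+-(1+\epsilon)f\le\epsilon .
$$
The set
$$
\mathcal B=\{u':\|u'\|=1,\ |\mu^\top u'-a_0|\le\epsilon,\ \theta^+h_{\mathcal P_q}(u')\le f^+\}
$$
contains $u$, and runs through a chain as $q$ varies. Put $\omega(u)=w(\mathcal B)$.

Since ${\rm dist}(z,\mathcal P)\ge\sup_{u'\in\mathcal B}\{z^\top u'-h_{\mathcal P}(u')\}$, we have
$$
D(t,\tau)\ge at+\tau\,\omega(u)-f-K\delta\qquad(|t|\le2,\ 0\le\tau\le1).\tag{11}
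$$
Next, let $\mathcal K$ belong to one of the chains introduced below. Since $Au=ae+Gu/\sqrt N$, Lemma 2 applied to $\mathcal B$ and $\mathcal K-a_0e$ gives
$$
{\rm dist}(Au,\mathcal K)\le\delta/2\quad\Longrightarrow\quad\mathbb E\,{\rm dist}(ae+h/\sqrt N,\mathcal K)\le\omega(u)+K\delta .\tag{12}
$$

### A.4 Dual slices

Let $c'$ be a unit vector with $A^\top c'\in\theta'\mathcal P_q$, where $\theta'\in[e^{-2N},e^{3N}]$. Put $s'=e^\top c'$ and round it to $s_0$. Let $\mathcal C\ni c'$ belong to one of the chains introduced below, all of whose members lie in the band $\{x:\|x\|=1,\ |e^\top x-s_0|\le\epsilon\}$. We claim that
$$
\Big(\mathbb E\,{\rm dist}^2(s'\mu+g/\sqrt N,\ \theta'\mathcal P_q)\Big)^{1/2}\le w(\mathcal C)+K\delta,\qquad w(\mathcal C)\le\sqrt{1-s'^2}+K\delta .\tag{13}
$$

Round $\theta'$ up to $\theta''$. Then $s'\mu+G^\top c'/\sqrt N\in\theta''\mathcal P_q$, so Lemma 2 applies to $G^\top$, $\mathcal C$ and $\theta''\mathcal P_q-s_0\mu$. The projection of a vector $z$ on $\theta''\mathcal P_q$ has norm at most $\|z\|$, because this set contains $0$. Hence
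$$
{\rm dist}(z,\theta'\mathcal P_q)\le{\rm dist}(z,\theta''\mathcal P_q)+\epsilon\|z\| .
$$
By the Gaussian Poincaré inequality, the variance of the distance is at most $1/N$. This proves the first bound in (13). The second follows by splitting each $x\in\mathcal C$ into its components along $e$ and orthogonal to $e$.

### A.5 Proof of Theorem 1

Take $u=\hat\beta/\sigma$. Then $a=a(\hat\beta)$, and $f=c^\top Au\le\|A\|$ by (F2). Round $\sigma$ and $f$ down to $\sigma^-$ and $f^-\ge0$, and round $s$ to $s_0$. Define
$$
\mathcal K=\mathcal L_r/\sigma^-,\qquad\mathcal C=\{x:\|x\|=1,\ |e^\top x-s_0|\le\epsilon,\ x^\top z\ge f^-\text{ for all }z\in\mathcal K\}.
$$
Both run through chains as $r$ varies. By (F3), $c\in\mathcal C$ and ${\rm dist}(Au,\mathcal K)\le\epsilon\|A\|\le\delta/2$. Thus (13) gives
$$
D(s,1)\le w(\mathcal C)+K\delta\le v+K\delta .\tag{14}
$$

Fix $\kappa\in[0,1]$. Let $S_\kappa=ee^\top+\kappa(I-ee^\top)$ and $\tau_\kappa=\sqrt{s^2+\kappa^2v^2}$. By (F1), the symmetric matrix $S_\kappa$ maps $\mathcal K$ into itself. So for $x\in\mathcal C$ and $z\in\mathcal K$, we have $(S_\kappa x)^\top z\ge f^-$. Moreover,
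$$
\|S_\kappa x\|=\sqrt{\kappa^2+(1-\kappa^2)(e^\top x)^2}\le\tau_\kappa+2\epsilon .
$$
It follows that
$$
(\tau_\kappa+2\epsilon)\,{\rm dist}(ae+h/\sqrt N,\mathcal K)\ \ge\ f^--a\,e^\top x-\frac{\kappa\,x^\top h}{\sqrt N}-\frac{|e^\top h|}{\sqrt N}.
$$
Take the supremum over $x\in\mathcal C$, then the expectation, and apply (12). Since $\omega(u)\le\sqrt M$, we obtain
$$
\tau_\kappa\,\omega(u)\ge f-as+\kappa\,w(\mathcal C)-K\delta .\tag{15}
$$
Insert (15) in (11) at $\tau=\tau_\kappa$, and use (14). This gives (5). ∎

### A.6 Proof of Proposition 1

In the normal form, $\|\tilde c\|=\tilde\tau$, $e^\top\tilde c=\tilde s$ and $A^\top\tilde c\in\mathcal P$.

If $\tilde\tau\le1/M$, then $D(\tilde s,\tilde\tau)\le\tilde\tau(\rho+\sqrt{p/N})\le K\delta$. Otherwise, apply (13) with $c'=\tilde c/\tilde\tau$, $\theta'=\theta/\tilde\tau$, and $\mathcal C$ equal to the whole band. Multiplying by $\tilde\tau$ gives (7).

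If $\tilde\beta=0$, then $\tilde s\ge1-1/N$, and (8) follows from $D\ge0$. Otherwise, let $u=\tilde\beta/\|\tilde\beta\|$, $a=a(\tilde\beta)$ and $f=h_{\mathcal P}(u)$. Round $\min\{1,\tilde s+1/N\}$ up to a grid value $s_1\le1$, and let $\mathcal C=\{x:\|x\|=1,\ e^\top x=s_1\}$. For every $x\in\mathcal C$,
$$
x^\top(e-A\tilde\beta)+h_{\mathcal P}(\tilde\beta)\le F(\tilde\beta)\le s_1=x^\top e .
$$
Hence $x^\top Au\ge f$, and in particular $f\le\|A\|$.

Round $f$ down to $f^-$. Then $Au$ lies in the convex set $\mathcal K=\{z:x^\top z\ge f^-\text{ for all }x\in\mathcal C\}$. The derivation of (15), with $\kappa=1$, now gives
$$
\omega(u)\ge f-as_1+w(\mathcal C)-K\delta .
$$
Since $0\le s_1-\tilde s\le2/N$, we have $w(\mathcal C)\ge\sqrt{1-\tilde s^2}-K/\sqrt N$ and $|a|(s_1-\tilde s)\le K/\sqrt N$. Inserting these bounds in (11) at $\tau=1$ proves (8). ∎

## Appendix B. Proof of Proposition 2

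Let $\phi_-$ and $\phi_+$ be the fractions of training margins that are at most $-T$ and at least $T$. We first show that, for some $T>0$ and $K_\ell$ depending only on $\ell$,
$$
\min\{\phi_-,\phi_+\}\le K_\ell v^2 .\tag{16}
$$

If $\ell$ takes the value $+\infty$, its domain misses a half-line, and one of the two fractions is zero for large $T$. Otherwise there are $T>0$ and $\alpha_->\alpha_+>0$ such that the unnormalized residuals satisfy $c_i\ge\alpha_-$ in the first group and $c_i\le\alpha_+$ in the second. Let $\gamma$ be their root mean square. Then
$$
\frac1n\sum_i(c_i/\gamma-1)^2=2(1-s)\le2v^2 .
$$
If $\gamma\le\sqrt{\alpha_-\alpha_+}$, then $c_i/\gamma\ge\sqrt{\alpha_-/\alpha_+}>1$ in the first group. If not, $c_i/\gamma\le\sqrt{\alpha_+/\alpha_-}<1$ in the second. This proves (16).

Now use the normal form, with $u=\hat\beta/\sigma$, $a=\mu^\top u$ and $m=e^\top Au$. With probability tending to one, $\|A\|\le B':=B+\sqrt B+2$. Define the convex 1-Lipschitz functions
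$$
\Psi_\pm(z)=\frac1n\sum_i(\pm\sqrt n\,z_i-BT)_+,
$$
and the constant $\chi=\frac12\mathbb E(g_1-BT-B')_+>0$.

Since $\sigma\ge1/B$, the Cauchy–Schwarz inequality gives $\Psi_\pm(Au)\le B'\sqrt{\phi_\pm}$. By (16), either $v$ exceeds a constant depending on $\ell$ and $B$, and we are done, or $\Psi(Au)\le\chi$ for one of the two functions $\Psi$.

In the second case, round $m$ to $m_0$. Then $Au$ belongs to
$$
\mathcal K=\{z:|e^\top z-m_0|\le\epsilon,\ \Psi(z)\le\chi\}.
$$
We add these polynomially many sets to those used in Appendix A. Separating the components along $e$ and orthogonal to $e$ gives
$$
{\rm dist}(ae+h/\sqrt n,\mathcal K)\ge\sqrt{(m-a)^2+\big(\Psi(me+h/\sqrt n)-\chi\big)_+^2}-K\Big(\epsilon+\frac{|e^\top h|}{\sqrt n}\Big).
$$
We have $\mathbb E\,\Psi(me+h/\sqrt n)\ge2\chi$. So Jensen's inequality and (12) yield
$$
\omega(u)\ge\sqrt{(m-a)^2+\chi^2}-K\delta .
$$
On the other hand, $f=c^\top Au\le sm+vB'$. Hence (11) at $(t,\tau)=(s,1)$, together with (14), gives
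$$
\omega(u)\le|m-a|+(B'+1)v+K\delta .
$$
Since $|m-a|\le2B'$ and $\delta\to0$, these two bounds force $v\ge v_0(\ell,B)>0$. ∎

## Appendix C. Proof of Theorem 3

Let $k_1$ be a large absolute integer and let $k_2\ge k_1^2$ be an integer. Split the features into two groups of sizes $k_1^2n$ and $k_2^2n$. Let the two blocks of $\mu$ have norms $\rho_1=k_1$ and $\rho_2=k_2^{3/4}$, and put
$$
R(\beta)=k_1\|\beta_1\|+\tfrac34k_2\|\beta_2\| .
$$

Write $A_j=e\mu_j^\top+G_j/\sqrt n$. With probability tending to one, $\|G_j\mu_j\|\le2\rho_j\sqrt n$ and the singular values of $G_j/\sqrt n$ lie in $[k_j-2,k_j+2]$. Then
$$
\|A_jA_j^\top-k_j^2I-\rho_j^2ee^\top\|\le12k_j .\tag{17}
$$
Let $N_1(c)=\|A_1^\top c\|/k_1$ and $N_2(c)=\frac43\|A_2^\top c\|/k_2$. Uniformly over unit vectors $c$,
$$
N_1(c)^2=1+(e^\top c)^2+O(1/k_1),\qquad N_2(c)^2=\tfrac{16}9+O(1/k_1).\tag{18}
$$
The condition $A^\top c\in\partial R(\beta)$ means that $N_j(c)\le1$ and $\beta_j=\alpha_jA_j^\top c$ for $j=1,2$, where $\alpha_j\ge0$, and $\alpha_j=0$ whenever $N_j(c)<1$.

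**Least squares.** A solution of (4) satisfies this condition for some $c$ with $be-A\beta=\alpha_0c$ and $\alpha_0\ge0$. Hence
$$
be=(\alpha_0I+\alpha_1A_1A_1^\top+\alpha_2A_2A_2^\top)c .
$$
Projecting on $e^\perp$ and using (17) gives $\|(I-ee^\top)c\|\le12\|c\|/k_1$. Since $16/9<2$, (18) implies $N_2(c)<N_1(c)\le1$. So $\beta_2=0$ and $a(\beta)\le k_1$. This proves item 1 with $\varepsilon_0=Q(k_1)$.

**Hard margin on a subset.** Let $J$ be any set of samples with $n/4\le|J|\le n/2$. By convex duality,
$$
r(J):=\min\{R(\beta):z_i^\top\beta\ge1\text{ for }i\in J\}
$$
equals the maximum of $e^\top c$ over vectors $c\ge0$ supported on $J$ with $N_1(c),N_2(c)\le1$.

Any non-zero $c$ supported on $J$ has $(e^\top c)^2\le\|c\|^2|J|/n\le\|c\|^2/2$. Since $3/2<16/9$, (18) gives $N_1(c)<N_2(c)$. Consequently
$$
r(J)=\tfrac34\sqrt{|J|/n}+O(1/k_1).\tag{19}
$$
Moreover, every minimizer has $\beta_1=0$, and $\beta_2$ is a positive multiple of $A_2^\top c$ for a dual solution $c$. This $c$ satisfies $e^\top c\ge1/3$, $\|c\|\le1$ and $\|A_2^\top c\|\le k_2$. Thus
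$$
a(\beta)=\frac{\mu_2^\top A_2^\top c}{\|A_2^\top c\|}\ge\frac{\rho_2^2/3-2\rho_2}{k_2}\ge\frac{\sqrt{k_2}}3-2 .
$$
For large $k_2$ the error is at most $\varepsilon$, simultaneously for all such $J$. This proves item 2.

**Margin 0–1 loss.** By (19), $r(J)<1/2$ when $|J|=\lceil n/4\rceil$, and $r(J)>1/2$ when $|J|=\lfloor n/2\rfloor$. So for a minimizer in item 3, the set $J=\{i:z_i^\top\beta\ge1\}$ has size between $n/4$ and $n/2$. By the tie-breaking rule, $\beta$ attains $r(J)$, and the previous bound applies. ∎

## Appendix D. Proof of Theorem 4

Take $C=I_p$ as before. Let $N=n-1$ and $M=n+p$, and let the columns of $U\in\mathbb R^{n\times N}$ form an orthonormal basis of $\mathbf 1^\perp$. Let $X$ have rows $x_i^\top$, and put
$$
e=\frac{U^\top y}{\|U^\top y\|},\qquad b=\frac{\|U^\top y\|}{\sqrt N}=2\sqrt{\frac{n\pi_+\pi_-}{N}},\qquad A=\frac{U^\top X}{\sqrt N}.
$$
Then $A=e(b\mu)^\top+G/\sqrt N$ with $G$ standard Gaussian.

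Let $\mathcal L_r$ be the sublevel sets of the convex function
$$
L(z)=\inf_{\beta_0}\frac1n\sum_i\ell_{y_i}\big(y_i(\sqrt N(Uz)_i+\beta_0)\big).
$$
Replacing $z$ by $ee^\top z$ replaces the entries of $Uz$ by their class averages. So Jensen's inequality gives (F1).

The vector $d=(y_ic_i)_i$ is orthogonal to $\mathbf 1$. Take $U^\top d/\|d\|$ as the unit residual vector, and replace $\theta$ by $\theta'=\theta\sqrt{n/N}$. The optimality conditions of (10) then give (F2) and (F3). The inner product of this unit vector with $e$ is the number $s$ of Section 5. It is non-negative because $c\ge0$. Thus (F4) holds, with $\rho$ replaced by $\rho\sqrt{n/N}$.

After minimization over $\beta_0$, the objective in Theorem 4 is a positive multiple of $\|be-A\beta\|+\theta'\bar R(\beta)$. By homogeneity, $\tilde\beta/b$ minimizes the function $F$ of the normal form. Appendix A and Section 4.1 therefore apply with mean $b\mu$, and give
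$$
b\,\big(a(\hat\beta)-a(\tilde\beta)\big)\le K\rho\sqrt\delta/v .
$$
Since $b\ge2\sqrt{\pi_+\pi_-}$, and ${\rm ROC}_\beta(\alpha)$ is an increasing 1-Lipschitz function of $a(\beta)$, the theorem follows. ∎
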